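# Large Covariance Matrix Estimation with Arbitrary Sign Priors: Minimax Risk and Margin Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The signs of correlations are often known before any data are collected. This paper determines how much such knowledge is worth on its own, without a sparsity assumption. For every full or partial sign prior, every dimension $d$ and every sample size $n$, we find the minimax squared Frobenius risk over covariance matrices of bounded spectrum, up to universal constants. The risk is the value of a nuclear-norm soft-margin classification problem whose labels are the prescribed signs. A weighted positive definite thresholding estimator attains it, with weights computed from the prior by a convex program. When the signs follow a fixed rule, the leading constant of the risk for correlation matrices is exactly the margin complexity of the rule. Consistency with $n=o(d)$ is possible if and only if the rule has finite VC dimension. The general characterization also holds for heavy-tailed data and for sign priors on precision matrices.

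## 1 INTRODUCTION

Portfolio selection, dimension reduction and gene network analysis all start from an estimated covariance matrix. Without structure, estimating a $d\times d$ covariance matrix of bounded spectrum takes on the order of $d$ observations (Ma and Wu, 2015). Sparsity is the usual remedy, but domain knowledge often concerns the directions of dependencies rather than their sizes.

Yan, Yang and Zhao (2025) developed a positive definite thresholding estimator for nonnegative correlations. In their Section 7.3, they extend it to an arbitrary *sign prior* $M\in\{-1,0,1\}^{d\times d}$, where a zero leaves the sign unspecified. Their error bounds concern the nonnegative case and rest on sparsity and a minimum signal strength. This suggests a question: **which sign priors make high-dimensional estimation possible by themselves, and at what rate?**

Every prior without zeros selects one orthant, so all such priors might seem equally informative. In fact, the number of observations they require ranges from $\log d$ to $d$. The reason is that signs interact with the spectrum. If $\Sigma$ obeys $M$, and $U\ge0$ is supported on the specified off-diagonal pairs, then

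$$\sum_{i,j}U_{ij}|\Sigma_{ij}|=\langle M\odot U,\Sigma\rangle\le\|M\odot U\|_*\|\Sigma\|_2. \tag{1}$$

A sign prior therefore implies a family of weighted $\ell_1$ constraints. We prove that, up to constants, it provides nothing more. Our contributions are the following.

- We characterize the minimax risk for every $(M,n,d)$, with no logarithmic gap, and attain it by convex optimization (Theorems 1–3).
- For priors generated by a rule, we give optimal bounds in terms of VC dimension (Theorem 4). We also identify the exact leading constant as the margin complexity (Theorem 5).
- We extend the characterization to distributions with four moments and to precision matrices (Corollaries 6 and 7). We evaluate it on six families of priors (Proposition 8).

## 2 RELATED WORK

**Sign-Constrained Covariance Estimation.** Zhou et al. (2022) and Yan et al. (2025) impose nonnegative correlations. Shen et al. (2016) fit a Gaussian likelihood under a general sign pattern and observe a numerical improvement. We know of no earlier minimax theory for general patterns.

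**Total Positivity.** The closest result is that of Soloff et al. (2020), who build on Slawski and Hein (2015). For precision matrices with nonpositive off-diagonal entries, they obtain the minimax rate $\sqrt{\log d/n}$ in symmetrized Stein loss without sparsity. Their inequality $\sum_{i,j}|\Theta_{ij}|\le2\operatorname{tr}\Theta$ is a precursor of (1). They treat one sign pattern and need only correlations bounded away from one. We assume a bounded spectrum and treat every pattern.

**Minimax Theory.** Donoho and Johnstone (1994) found the risk over $\ell_p$ balls using thresholding and sparse two-point priors, and we use both devices. Cai and Zhou (2012) and Rigollet and Tsybakov (2012) treat sparse covariance classes. Neykov (2023) describes the rate over convex sets in the Gaussian sequence model through local entropy, which must then be computed for each set. Our lower bound also uses Grothendieck factorization to regularize a random matrix, following Le et al. (2017).

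**Complexity of Sign Matrices.** Margin complexity was studied by Linial et al. (2007). It is equivalent to inverse discrepancy (Linial and Shraibman, 2009). Nuclear-norm soft margins appear in Srebro et al. (2004). Our examples use the spectral method of Forster (2002) and the projective geometries studied by Alon et al. (2016). The chaining argument for VC classes follows Matoušek (1995). Our contribution is the equivalence between these notions and covariance estimation risk.

## 3 NOTATION

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\odot$ for the entrywise product, $J$ for the all-ones matrix, and $x_\pm=\max(\pm x,0)$. The matrix $A_{\rm off}$ is $A$ with its diagonal set to zero. This operation at most doubles the spectral and nuclear norms. Sums over $(i,j)$ run over ordered pairs. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ are universal unless stated otherwise. Throughout, $d\ge2$ and $n\ge1$.

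## 4 PROBLEM FORMULATION

Fix a symmetric $M\in\{-1,0,1\}^{d\times d}$. Its diagonal imposes no constraint. Define

$$\mathcal K(M)=\{A=A^\top: M_{ij}A_{ij}\ge0\text{ for }i\ne j\},\qquad \mathcal C(M)=\{\Sigma\in\mathcal K(M):0\preceq\Sigma\preceq2I\}.$$

We observe independent $x_1,\dots,x_n\sim\mathcal N(0,\Sigma^\star)$ and put $S=n^{-1}\sum_kx_kx_k^\top$.

A *weight matrix* is a symmetric, entrywise nonnegative $U$ with $U_{ij}=0$ whenever $i=j$ or $M_{ij}=0$. For such a $U$ and a set $T\subseteq\{1,\dots,d\}$, let

$$F(U,T)=|T|+\frac{\|M\odot U\|_*}{\sqrt n}+\frac1n\sum_{i,j\notin T}e^{-U_{ij}^2},\qquad V_n(M)=\inf_{U,T}F(U,T). \tag{2}$$

One can read $M\odot U$ as a classifier of the entries of $M$ with margins $U_{ij}$. It may abstain on an entry, but it may not give a wrong sign. It pays for its nuclear norm, for small margins, and for each variable that it discards into $T$. Taking $U=0$ shows that $V_n(M)\le\min(d,d^2/n)$.

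Our estimators start from a pilot estimate.

**Assumption 1.** *The pilot $\tilde S$ is symmetric and vanishes on the rows and columns in $T$. For a constant $\kappa$ and all $i,j\notin T$,*

$$\mathbb E\Big(|\tilde S_{ij}-\Sigma^\star_{ij}|-\frac{\kappa U_{ij}}{\sqrt n}\Big)_+^2\le\frac{\kappa^2}{n}e^{-U_{ij}^2}.$$

The *clipped pilot* truncates the entries of $S$ to $[-2,2]$ and zeroes the rows and columns in $T$. When $\|\Sigma^\star\|_2\le2$, it satisfies Assumption 1 for every $U$ with a universal $\kappa$ (Lemma B.1).

We consider the estimator

$$\hat\Sigma=\arg\min_{\Sigma\in\mathcal K(M),\ \Sigma\succeq0}\ \frac12\|\Sigma-\tilde S\|_F^2-\tau\log\det\Sigma+\frac\kappa{\sqrt n}\sum_{i\ne j}U_{ij}|\Sigma_{ij}|, \tag{3}$$

where the barrier is omitted if $\tau=0$. This has the form of one stage of the algorithm of Yan et al. (2025). Here the weights will depend only on $M$ and $n$.

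## 5 OPTIMIZATION ALGORITHM

### 5.1 A Convex Relaxation

Let $m(q)=q/\sqrt{\log(e/q)}$ on $[0,1]$, with $m(0)=0$, and let $h(s,u)=\max_{0\le q\le1}\{sq-u\,m(q)\}$. We relax $T$ to a vector $y\ge0$ and minimize the convex function

$$\Phi(U,y)=2\sum_iy_i+\frac{\|M\odot U\|_*}{\sqrt n}+\frac1n\sum_{i\ne j}h(1-y_i-y_j,U_{ij}). \tag{4}$$

> **Algorithm 1** (estimation with a sign prior)
>
> 1. Minimize (4) over weight matrices and $y\ge0$, obtaining $(\bar U,\bar y)$.
> 2. Set $U=4\bar U$ and $T=\{i:\bar y_i>1/4\}$.
> 3. Solve (3) with the clipped pilot and any $\tau\in[0,1/n]$.

### 5.2 The Dual Problem

Let $D_n(M)$ be the maximum of $n^{-1}\sum_{i\ne j}Q_{ij}$ over symmetric $Q$ and $A$ satisfying

$$0\le Q_{ij}\le1,\quad\sum_{j\ne i}Q_{ij}\le n,\quad\|A\|_2\le1,\quad m(Q_{ij})\le\sqrt n\,M_{ij}A_{ij}\ \text{ if }i\ne j,\ M_{ij}\ne0. \tag{5}$$

**Theorem 1.** *The minimum of (4) is attained and equals $D_n(M)$. The pair computed by Algorithm 1 satisfies $F(U,T)\le4D_n(M)+d/n$.*

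A solution of (5) will give a hard instance. Roughly, $A$ is the mean of a random perturbation of the identity, and $Q_{ij}/n$ is the variance that can be hidden in entry $(i,j)$.

## 6 ESTIMATION ERROR ANALYSIS

### 6.1 Technical Assumptions

**Assumption 2.** *The true covariance matrix belongs to $\mathcal C(M)$.*

We require no sparsity, minimum signal strength or lower eigenvalue bound. The number $2$ is a choice of scale. A bound on the variances would not serve the same purpose, since $(\Gamma+J)/2$ is nonnegative for every correlation matrix $\Gamma$.

The minimax risk is

$$R_n(M)=\inf_{\hat\Sigma}\sup_{\Sigma^\star\in\mathcal C(M)}\mathbb E\|\hat\Sigma-\Sigma^\star\|_F^2.$$

Let $\mathcal C^\circ(M)$ consist of the members of $\mathcal C(M)$ with unit diagonal, and let $R_n^\circ(M)$ be the minimax risk over it. By *consistency* we mean $R_n(M)/d\to0$.

### 6.2 Theoretical Results

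**Theorem 2.** *Under Assumptions 1 and 2, for any $(U,T)$ and $0\le\tau\le1/n$, the estimator (3) satisfies*

$$\mathbb E\|\hat\Sigma-\Sigma^\star\|_F^2\lesssim_\kappa F(U,T).$$

*The Frobenius projection of $\tilde S$ onto $\mathcal C(M)$ satisfies the same bound.*

Our main result is that no estimator improves on the best choice of $(U,T)$, whatever the prior.

**Theorem 3.** *For every $M$, $n$ and $d$,*

$$R_n(M)\asymp R_n^\circ(M)\asymp V_n(M)\asymp D_n(M)+d/n.$$

*Algorithm 1 attains this rate.*

Priors usually come from features of the variables, such as sectors or locations. A *sign rule* is a symmetric map $\sigma:\mathcal Z\times\mathcal Z\to\{-1,1\}$. Features $z\in\mathcal Z^d$, with repetitions allowed, generate the prior $M^z_{ij}=\sigma(z_i,z_j)$. Put $R_{n,d}(\sigma)=\sup_zR_n(M^z)$, and define $R^\circ_{n,d}(\sigma)$ likewise. The VC dimension of $\sigma$ is that of the family $\{\sigma(z,\cdot):z\in\mathcal Z\}$.

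**Theorem 4.** *Let $\sigma$ have VC dimension $v$.*

1. *If $v\le1$, then $R_{n,d}(\sigma)\lesssim d\sqrt{\log^3d/n}$.*
2. *If $2\le v<\infty$, then $R_{n,d}(\sigma)\lesssim_v d\sqrt{d^{1-1/v}\log d/n}$.*
3. *If $v=\infty$, then $R_{n,d}(\sigma)\asymp\min(d,d^2/n)$, the rate with no prior.*

*Hence consistency is possible for some $n=o(d)$ if and only if $v<\infty$.*

Section 8 shows that the first two bounds are attained, including their logarithms.

## 7 EXTENSIONS

### 7.1 Correlation Matrix Estimation: The Exact Constant

The *margin complexity* $\operatorname{mc}(N)$ of a matrix $N$ with entries $\pm1$ is the least $t$ for which there are vectors satisfying

$$\|f_a\|^2\le t,\qquad\|g_b\|^2\le t,\qquad N_{ab}\langle f_a,g_b\rangle\ge1\quad\text{for all }a,b.$$

It is the inverse of the best margin with which halfspaces realize $N$. Let $\operatorname{mc}(\sigma)\in[1,\infty]$ be the supremum of $\operatorname{mc}(M^z)$ over all finite lists $z$.

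**Theorem 5.** *Suppose $d\to\infty$, $n/\log^3d\to\infty$ and $n/d^2\to0$. For every sign rule,*

$$\frac{R^\circ_{n,d}(\sigma)}{d\sqrt{\log(d^2/n)/n}}\longrightarrow\operatorname{mc}(\sigma).$$

For example, take $k\ge2$ sectors, with nonnegative correlations within sectors and nonpositive correlations across them. The constant is then $3-4/k$ (Section E.1).

### 7.2 Heavy-Tailed Distributions

**Corollary 6.** *Consider all centered distributions with covariance in $\mathcal C(M)$ whose coordinates have fourth moments at most $K\ge12$. The minimax risk over this family is $\asymp_KV_n(M)$. Algorithm 1 attains it with a median-of-means pilot.*

### 7.3 Precision Matrix Estimation

A prior on partial correlations is a sign prior on $\Theta=\Sigma^{-1}$. Let $\mathcal P(M)=\{\Theta\in\mathcal K(M):I/2\preceq\Theta\preceq2I\}$.

**Corollary 7.** *The minimax squared Frobenius risk for a Gaussian precision matrix in $\mathcal P(M)$ is $\asymp V_n(M)$. It is attained by minimizing $\langle\tilde S,\Theta\rangle-\log\det\Theta$ over $\mathcal P(M)$, where $\tilde S$ is the pilot of Algorithm 1.*

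## 8 EXAMPLES

Table 1 evaluates Theorem 3 on six priors. The last five are defined as follows.

- *Ordered:* $M_{ij}=\operatorname{sign}(i+j-d-\frac12)$. Its rows are nested, so its VC dimension is one.
- *Projective:* the variables are the points $z_i$ of the projective space of dimension $v\ge2$ over $\mathbb F_q$, $q\ge3$. Set $M_{ij}=-1$ if $z_i^\top z_j=0$, and $M_{ij}=1$ otherwise. Its VC dimension is $v$ (Alon et al., 2016, Theorem 7).
- *Pseudorandom:* $M$ has no zeros and $\|M\|_2\lesssim\sqrt d$, as is typical for random signs.
- *Missing cliques:* $M=J-G$, where $G$ is the adjacency matrix of a $k$-regular disjoint union of cliques and $1\le k\le\sqrt d$.
- *Missing expander:* $M=J-G$, where $G$ is $k$-regular, $1\le k\le\sqrt d$ and $\|G-kJ/d\|_2\lesssim\sqrt k$.

Table 1: Minimax rates per variable.

| Prior | Range | Rate $r$ |
|---|---|---|
| Nonnegative, $M=J$ | all $n$ | $\min\{d/n,\sqrt{\log(e+d^2/n)/n}\}$ |
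| Ordered | $n\le\sqrt d$ | $\sqrt{\log^3d/n}$ |
| Projective | $n\le d$ | $\sqrt{d^{1-1/v}\log d/n}$ |
| Pseudorandom | all $n$ | $d/n$ |
| Missing cliques | $n\le d$ | $k/n+\sqrt{\log d/n}$ |
| Missing expander | $n\le d$ | $\sqrt{k\log d/n}$ |

**Proposition 8.** *In each row of Table 1, $R_n(M)\asymp d\min(1,r)$. The constants may depend on $v$ and on the constants in the spectral conditions. Moreover, $R_n(M)\gtrsim R_n(J)$ for every prior $M$.*

Thus nonnegativity is, up to constants, the most informative sign prior. Knowing every sign of a pseudorandom pattern does not improve the rate at all. The last two rows show that the positions of the missing signs matter as well as their number.

## 9 CONCLUSION

We have shown that the statistical value of a sign prior is the value of a margin problem, and that one convex program produces both optimal weights and a hard instance. Two questions remain open. One is the sharp dependence on a growing spectral bound when the variances stay fixed. The other is whether the projection estimator is always optimal with $T=\emptyset$.

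# Supplementary Materials

Sections A–C prove the general characterization. Section D proves Theorem 4 and Proposition 8, Section E proves Theorem 5, and Section F proves the corollaries.

## A PROOF OF THEOREM 1

With $L=\log(e/q)$, we have $m'(q)=L^{-1/2}+\frac12L^{-3/2}$, which increases in $q$. So $m$ is convex and (5) is a convex program.

Keep $0\le Q_{ij}\le1$ and $\|A\|_2\le1$ as the domain. The other constraints hold strictly at $(Q,A)=(0,M/d)$, so strong duality holds and the dual optimum is attained. Give the row constraints multipliers $2y_i/n$ and the entry constraints multipliers $U_{ij}/n$. The Lagrangian is

$$2\sum_iy_i+\frac{\langle M\odot U,A\rangle}{\sqrt n}+\frac1n\sum_{i\ne j}\big[(1-y_i-y_j)Q_{ij}-U_{ij}m(Q_{ij})\big].$$

Its maximum over the domain is $\Phi(U,y)$, which proves the first claim.

For the second, note that $h\ge0$ and $|T|\le4\sum_i\bar y_i$. If $i,j\notin T$, then $1-\bar y_i-\bar y_j\ge1/2$. The choice $q=e^{-16u^2}$ gives $u\,m(q)\le q/4$, so $h(1/2,u)\ge e^{-(4u)^2}/4$. The diagonal contributes at most $d/n$ to (2). Therefore $F(4\bar U,T)\le4\Phi(\bar U,\bar y)+d/n$. ∎

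## B PROOF OF THEOREM 2

**Lemma B.1.** *If $\|\Sigma^\star\|_2\le2$, the clipped pilot satisfies Assumption 1 with a universal $\kappa$.*

*Proof.* Bernstein's inequality gives $\mathbb P(|S_{ij}-\Sigma_{ij}^\star|>t)\le2e^{-c_0n\min(t,t^2)}$. Clipping does not increase the error, and it bounds the error by $4$. The clipped error $\xi$ thus satisfies $\mathbb P(|\xi|>t)\le2e^{-cnt^2}$ for all $t$, with $c=c_0/4$. For $\lambda\ge0$,

$$\mathbb E(|\xi|-\lambda)_+^2\le\int_0^\infty4te^{-cn(\lambda^2+t^2)}dt=\frac2{cn}e^{-cn\lambda^2}.$$

Take $\kappa^2=2/c$. ∎

In what follows, $E=\tilde S-\Sigma^\star$ and $B=\kappa M\odot U/\sqrt n$.

**Lemma B.2.** *Suppose Assumption 1 holds, $\|\Sigma^\star\|_2\le2$, and $A\in\mathcal K(M)$ is fixed with $\|A\|_2\le2$. For either choice of sign,*

$$\mathbb E\sup_{\Delta:\,A+\Delta\in\mathcal K(M)}\big\{2\langle\pm E-B,\Delta\rangle-\|\Delta\|_F^2\big\}\lesssim_\kappa F(U,T).$$

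*Proof.* The supremum separates over entries. Fix $(i,j)$, and write $u=U_{ij}$, $\lambda=\kappa u/\sqrt n$, $\theta=|A_{ij}|$ and $\xi=E_{ij}$.

An unconstrained entry has $u=0$ and contributes $\xi^2$. For a constrained entry, put $x=\pm M_{ij}\xi-\lambda$. It contributes

$$\sup_{\delta\ge-\theta}(2x\delta-\delta^2)\le\min\{x^2,\ x_+^2+2\theta x_-\}.$$

In both cases, the contribution is at most

$$\min\big\{(|\xi|+\lambda)^2,\ (|\xi|-\lambda)_+^2+2\theta(|\xi|+\lambda)\big\}. \tag{6}$$

If $i,j\notin T$, Assumption 1 gives $(\mathbb E\xi^2)^{1/2}\le\kappa(1+u)/\sqrt n$. Use the first term of (6) when $u<1$ and the second when $u\ge1$. The expected contribution is $\lesssim_\kappa e^{-u^2}/n+\theta u/\sqrt n$.

If $i\in T$ or $j\in T$, then $\xi=-\Sigma^\star_{ij}$, and the second term is at most $2\xi^2+\theta^2+2\theta\lambda$. The rows of $\Sigma^\star$ and $A$ have Euclidean norm at most $2$, so these squares sum to $O(|T|)$.

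Finally, (1) gives $\sum_{i,j}U_{ij}|A_{ij}|\le2\|M\odot U\|_*$. Summing the contributions proves the lemma. ∎

*Proof of Theorem 2.* On $\mathcal K(M)$, the penalty in (3) equals $\langle B,\Sigma\rangle$. Let $\Delta=\hat\Sigma-\Sigma^\star$. When $\tau>0$, we have $\hat\Sigma\succ0$ and $\langle\hat\Sigma^{-1},\Delta\rangle\le d$. First-order optimality therefore gives

$$\|\Delta\|_F^2\le\langle E-B,\Delta\rangle+\tau d.$$

For the projection, $\|\Delta\|_2\le2$, so

$$\|\Delta\|_F^2\le\langle E,\Delta\rangle\le\langle E-B,\Delta\rangle+2\|B\|_*.$$

Since $F(U,T)\ge d/n$, both remainders are $\lesssim_\kappa F(U,T)$. Double each inequality, subtract $\|\Delta\|_F^2$, and apply Lemma B.2 with $A=\Sigma^\star$. ∎

## C PROOF OF THEOREM 3

The hard instance has independent sparse entries, so its spectral norm need not be bounded. We first show that the norm can be controlled while keeping most of the variance.

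### C.1 Regularization

Let $\|Y\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^d}x^\top Yy$. Grothendieck's factorization theorem (see Pisier, 2012) gives, for every real $Y$, probability vectors $\alpha,\beta$ such that

$$|x^\top Yy|\le2\|Y\|_{\infty\to1}\Big(\sum_i\alpha_ix_i^2\Big)^{1/2}\Big(\sum_j\beta_jy_j^2\Big)^{1/2}\quad\text{for all }x,y. \tag{7}$$

**Lemma C.1.** *Let $W$ be symmetric with zero diagonal. Suppose its entries above the diagonal are independent, centered and finitely valued, with $W_{ij}^2\le b$ for some $b>0$. Suppose also that*

$$w_i:=\sum_j\mathbb EW_{ij}^2\le1,\qquad w:=\sum_iw_i\ge db/4. \tag{8}$$

*There is a universal $K$ with the following property. Zeroing a set of rows and the same columns, chosen as a function of $W$, gives a matrix $W'$ with $\|W'\|_2\le K$ and $\mathbb E\|W-W'\|_F^2\le w/16$.*

*Proof.* Set $\omega_i=w_i+b$, $\Omega=\sum_i\omega_i\le5w$ and $Y_{ij}=\sqrt{\omega_i\omega_j}\,W_{ij}$. By Cauchy–Schwarz,

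$$\sum_i\Big(\sum_j\mathbb EY_{ij}^2\Big)^{1/2}\le\Omega^{1/2}\Big(\sum_j\omega_jw_j\Big)^{1/2}\le\Omega.$$

The upper triangular part $Y^+$ has independent rows $Y_i^+$. Symmetrization and contraction (Ledoux and Talagrand, 1991), with independent random signs $\epsilon_i$, give

$$\mathbb E\max_{y\in\{\pm1\}^d}\sum_i|\langle Y_i^+,y\rangle|\le\max_y\sum_i\mathbb E|\langle Y_i^+,y\rangle|+2\sum_j\mathbb E\Big|\sum_i\epsilon_iY^+_{ij}\Big|\le3\Omega.$$

Hence $\mathbb E\|Y\|_{\infty\to1}\le6\Omega$.

Take $\alpha,\beta$ from (7), and zero the rows and columns in

$$Z=\{i:2\|Y\|_{\infty\to1}(\alpha_i+\beta_i)>K\omega_i\}.$$

For $x,y$ supported outside $Z$, apply (7) to $(x_i/\sqrt{\omega_i})$ and $(y_j/\sqrt{\omega_j})$. This gives $\|W'\|_2\le K$. The definition of $Z$ also gives $\mathbb E\sum_{i\in Z}\omega_i\le24\Omega/K$.

Each row satisfies $\mathbb E\|W_i\|^4\le w_i^2+bw_i\le\omega_i^2$. Thus

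$$\mathbb E\|W-W'\|_F^2\le2\Big(\mathbb E\sum_{i\in Z}\omega_i\Big)^{1/2}\Big(\sum_i\frac{\mathbb E\|W_i\|^4}{\omega_i}\Big)^{1/2}\le10w\sqrt{24/K}.$$

Choose $K$ large enough. ∎

### C.2 Hiding Variance in an Orthant

Let $\bar M$ be $M$ with its zeros replaced by ones.

**Lemma C.2.** *For $i<j$, let $W_{ij}=W_{ji}=\bar M_{ij}a_{ij}(\eta_{ij}-p_{ij})$, with independent $\eta_{ij}\sim\operatorname{Bernoulli}(p_{ij})$, and let $W_{ii}=0$. Suppose that:*

1. *$0\le a_{ij}\le\sqrt b$ and (8) holds;*
2. *$na_{ij}^2\le\log(e/p_{ij})$;*
3. *some symmetric $A$ with zero diagonal and $\|A\|_2\le2$ satisfies $M_{ij}A_{ij}\ge a_{ij}p_{ij}$ whenever $i\ne j$ and $M_{ij}\ne0$.*

*Then $R_n^\circ(M)\gtrsim w$. The same bound holds for estimating a precision matrix in $\mathcal P(M)$.*

*Proof.* Take $W'$ from Lemma C.1. Put $\varepsilon=1/(2K+4)\le1/4$ and

$$\Sigma_0=I+\varepsilon A,\qquad\Sigma_W=I+\varepsilon(A+W').$$

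Both matrices have unit diagonal and spectrum in $[1/2,3/2]$. Both obey $M$, because $M_{ij}W'_{ij}\ge-a_{ij}p_{ij}$.

With $\Delta=\varepsilon W'$, the two Kullback–Leibler divergences between $\mathcal N(0,\Sigma_W)$ and $\mathcal N(0,\Sigma_0)$ sum to

$$\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_W^{-1}\Delta)\le2\varepsilon^2\|W\|_F^2. \tag{9}$$

Let $\mathbb P$ be the joint law of $W$ and a sample of size $n$ from $\mathcal N(0,\Sigma_W)$. Let $\mathbb Q$ be the law of $W$ and an independent sample from $\mathcal N(0,\Sigma_0)$. Then $\operatorname{KL}(\mathbb P\|\mathbb Q)\le2n\varepsilon^2w$.

The Kearns–Saul inequality (see Berend and Kontorovich, 2013) states that for $\eta\sim\operatorname{Bernoulli}(p)$ and all real $t$,

$$\log\mathbb Ee^{t(\eta-p)}\le\frac{(1-2p)t^2}{4\log((1-p)/p)}.$$

For $p<e^{-3}$, the right side is at most $t^2/(2\log(e/p))$. For $p\ge e^{-3}$, Hoeffding's bound $t^2/8$ gives the same conclusion. Condition 2 therefore implies $\mathbb Ee^{tW_{ij}}\le e^{t^2/(2n)}$. By independence, every fixed symmetric $X$ satisfies

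$$\mathbb E\exp\Big\{\frac n4\big(\|W\|_F^2-\|W-X\|_F^2\big)\Big\}=e^{-n\|X\|_F^2/4}\prod_{i<j}\mathbb Ee^{nX_{ij}W_{ij}}\le1. \tag{10}$$

Let $\hat\Sigma$ be any estimator. By projecting it onto the parameter set, we may take it to be symmetric and bounded. Put $\hat W=(\hat\Sigma-\Sigma_0)/\varepsilon$, and let $f$ be the exponent in (10) at $X=\hat W$. Under $\mathbb Q$, $\hat W$ is independent of $W$, so $\mathbb E_{\mathbb Q}e^f\le1$. The Donsker–Varadhan inequality $\mathbb E_{\mathbb P}f\le\operatorname{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$ now gives

$$\mathbb E_{\mathbb P}\|W-\hat W\|_F^2\ge(1-8\varepsilon^2)w\ge w/2.$$

By the triangle inequality in $L^2(\mathbb P)$,

$$\mathbb E_{\mathbb P}\|\hat\Sigma-\Sigma_W\|_F^2=\varepsilon^2\,\mathbb E_{\mathbb P}\|\hat W-W'\|_F^2\ge\varepsilon^2\big(2^{-1/2}-\tfrac14\big)^2w.$$

For the last claim, use $\Sigma_0$ and $\Sigma_W$ as precision matrices. The sum of divergences in (9) is unchanged when both matrices are inverted, so the same proof applies. ∎

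### C.3 Completion of the Proof

Let $b=\min\{1,\log(ed)/n\}$. We apply Lemma C.2 twice.

First take $a_{ij}=\sqrt b$, $p_{ij}=1/d$ and $A=\sqrt b\,M_{\rm off}/d$. Then $w_i=b(1-1/d)^2\in[b/4,1]$, and all three conditions hold. Hence

$$R_n^\circ(M)\gtrsim db\ge d/n. \tag{11}$$

Next we show that $R_n^\circ(M)\gtrsim D:=D_n(M)$. By (11), we may assume $D\ge2db$. Since $D\le d$, this forces $b=\log(ed)/n$.

Let $(Q,A)$ solve (5). If $Q_{ij}<1/d$, set $a_{ij}=0$ and $p_{ij}=1/2$. Otherwise set

$$L_{ij}=\log(e/Q_{ij}),\qquad a_{ij}=\sqrt{L_{ij}/n},\qquad p_{ij}=Q_{ij}/(2L_{ij}).$$

For the latter pairs, $a_{ij}^2\le b$ and $p_{ij}\le\min(Q_{ij},1/2)$, which gives condition 2. Also $a_{ij}p_{ij}=m(Q_{ij})/(2\sqrt n)$, so $A_{\rm off}$ satisfies condition 3. Their variances lie in $[Q_{ij}/(4n),Q_{ij}/(2n)]$, so $w_i\le1$. The pairs with $Q_{ij}<1/d$ contribute at most $d/n$ to $D$. Therefore

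$$w\ge(D-d/n)/4\ge D/8\ge db/4.$$

Lemma C.2 yields $R_n^\circ(M)\gtrsim D$.

Let $(U,T)$ be the output of steps 1 and 2 of Algorithm 1. Theorems 1 and 2 now give

$$D+d/n\lesssim R_n^\circ(M)\le R_n(M)\lesssim V_n(M)\le F(U,T)\le4D+d/n.\qquad∎$$

## D PROOFS OF THEOREM 4 AND PROPOSITION 8

### D.1 Bounds on $V_n(M)$

**Lemma D.1.** *Suppose $M$ has $\zeta$ off-diagonal zeros and $\|M\|_*\le\mu d$, where $\mu\ge1$. Then*

$$V_n(M)\lesssim\mu d\sqrt{\log(e+d^2/n)/n}+\zeta/n.$$

*Proof.* Take $T=\emptyset$ and $U_{ij}=t|M_{ij}|$ for $i\ne j$, with $t^2=\log(e+d^2/n)$. Then

$$F(U,T)\le\frac{2t\mu d}{\sqrt n}+\frac{d+\zeta}n+\frac{d^2}{en+d^2}.$$

The last term is at most $d/\sqrt n$. ∎

**Lemma D.2.** *Let $A\in\mathcal K(M)$ with $\|A\|_2\le1$. Let $\mathcal E$ be a symmetric set of off-diagonal pairs on which $M_{ij}\ne0$ and $|A_{ij}|\le\alpha$. Suppose the sum of $|A_{ij}|$ over $\mathcal E$ is at least $\mu d$ in total and at most $C\mu$ in each row. Then*

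$$V_n(M)\gtrsim_Cd\min\Big\{1,\ \frac\mu{\alpha n},\ \mu\sqrt{\frac{\log(e+1/(\alpha^2n))}n}\Big\}.$$

*Proof.* Fix $(U,T)$. We may assume $|T|\le d/(4C)$. The pairs of $\mathcal E$ that avoid $T$ then carry mass at least $\mu d/2$. We also have $\|M\odot U\|_*\ge\sum_{\mathcal E}U_{ij}|A_{ij}|$ by (1). With $x=\alpha\sqrt n$, it follows that

$$F(U,T)\ge\frac{\mu d}{2\alpha n}\inf_{u\ge0}\big(xu+e^{-u^2}\big).$$

Put $t^2=\frac14\log(e+x^{-2})$. For $u\ge t$, the bracket is at least $xt$. For $u<t$, it is at least $(e+x^{-2})^{-1/4}\gtrsim\min(1,xt)$. ∎

### D.2 Proof of Theorem 4

Let $M=M^z$ have VC dimension at most $v$, where $1\le v<\infty$. By Haussler (1995), a set of its rows with pairwise Hamming distances at least $\delta d$ has at most $e(v+1)(2e/\delta)^v$ elements.

Choose a maximal such set for $\delta=2^{-j}$. Form $M_j$ by replacing each row of $M$ with its nearest member of that set. Then

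$$\operatorname{rank}M_j\lesssim_v2^{jv},\qquad\|M-M_j\|_F\le2d\,2^{-j/2}.$$

Let $j_*=\lceil v^{-1}\log_2d\rceil$. Telescoping and using $\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F$ gives

$$\|M\|_*\lesssim_vd\sum_{j=0}^{j_*}2^{j(v-1)/2}+d^{3/2}2^{-j_*/2}.$$

This is $O(d\log d)$ for $v=1$ and $O_v(d^{3/2-1/(2v)})$ for $v\ge2$. Lemma D.1 and Theorem 3 prove parts 1 and 2.

If $v=\infty$, choose a power of two $k\in(d/4,d/2]$ and a $k\times k$ Hadamard matrix $H$. Take $k$ shattered features, and $k$ further features that realize the rows of $H$ on them. Choose the remaining features arbitrarily. Let $A$ agree with $M/\sqrt k$ on the two resulting off-diagonal blocks and vanish elsewhere. Then $\|A\|_2=1$. Lemma D.2 with $\alpha=k^{-1/2}$ and $\mu=\sqrt k/2$ gives $V_n(M)\gtrsim\min(d,d^2/n)$. The reverse bound always holds. ∎

### D.3 Proof of Proposition 8

**Nonnegative and pseudorandom priors.** If $M$ has no zeros and $\|M\|_2\le\rho$, apply Lemma D.2 with $A=M/\rho$, $\alpha=1/\rho$ and $\mu=(d-1)/\rho$. The choices $\rho=d$ and $\rho\asymp\sqrt d$ give the two lower bounds. The upper bounds follow from Lemma D.1 and $V_n(M)\le\min(d,d^2/n)$.

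The choice $\rho=d$ is available for every $\bar M$, and $\mathcal C(\bar M)\subseteq\mathcal C(M)$. This proves $R_n(M)\gtrsim R_n(J)$.

In the remaining cases $n\le d$, so we may assume that $d$ is large.

**Ordered prior.** Let $A_{ij}=1/(\pi(i+j-d-\frac12))$. After its columns are reversed, this is a Toeplitz matrix whose symbol has modulus one. Hence $\|A\|_2\le1$. Let $\mathcal E$ consist of the off-diagonal pairs with $|i+j-d-\frac12|\ge\sqrt d$. The row sums are $O(\log d)$ and the total is $\gtrsim d\log d$. Apply Lemma D.2 with $\alpha=d^{-1/2}$ and $\mu\asymp\log d$. Theorem 4 gives the upper bound.

**Projective prior.** Write $M=J-2G$. Each row of $G$ has $k=(q^v-1)/(q-1)$ ones, and two distinct rows share $k-q^{v-1}$ of them. Hence $A=q^{-(v-1)/2}(kJ/d-G)$ has norm one, and it belongs to $\mathcal K(M)$. On the off-diagonal pairs with $G_{ij}=0$, we have

$$\alpha\asymp q^{-(v+1)/2},\qquad\mu\asymp d\alpha\asymp d^{(1-1/v)/2},\qquad\alpha^2n\lesssim1/q.$$

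Lemma D.2 gives the lower bound, and Theorem 4 gives the upper bound.

**Missing cliques.** Since $G+I\succeq0$, we have $\|M\|_*\le\|J\|_*+\|G+I\|_*+\|I\|_*=3d$. Lemma D.1 gives the upper bound. If $|T|\le d/4$, at least $kd/2$ unspecified pairs avoid $T$, and each costs $1/n$ in (2). Thus $V_n(M)\gtrsim d\min(1,k/n)$. Combine this with $R_n(M)\gtrsim R_n(J)$.

**Missing expander.** Here $\|M\|_*\le d+d\sqrt k$. Lemma D.1 gives the upper bound, since $\min(1,k/n)\le\sqrt{k/n}$. For the lower bound, take $A=c(kJ/d-G)/\sqrt k$ with $c$ small, and let $\mathcal E$ be the set of non-edges. Then $\alpha\asymp\sqrt k/d$, $\mu\asymp\sqrt k$ and $\alpha^2n\lesssim d^{-1/2}$. Apply Lemma D.2. ∎

## E PROOF OF THEOREM 5

Put $\ell=\log(d^2/n)$ and $\lambda=\sqrt{\ell/n}$. The assumptions give $\ell\to\infty$ and $\lambda\log d\to0$. Fix $\delta\in(0,1/4)$.

### E.1 Margin Duality

**Lemma E.1.** *Let $N\in\{\pm1\}^{k\times k}$ be symmetric.*

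1. *There is a symmetric $B$ with $N\odot B\ge J$ and $\|B\|_*\le k\operatorname{mc}(N)$.*
2. *There are a probability vector $\pi$ and a symmetric $P$ with $N\odot P\ge0$, $-\operatorname{Diag}(\pi)\preceq P\preceq\operatorname{Diag}(\pi)$ and $\sum_{a,b}|P_{ab}|=\operatorname{mc}(N)$.*

*Proof.* Write the Gram matrix of the vectors $f_a,g_b$ as $\begin{pmatrix}X&B\\B^\top&Y\end{pmatrix}$. Averaging it with the matrix obtained by exchanging the two families, we may assume $X=Y$ and $B=B^\top$. Hence

$$\operatorname{mc}(N)=\min\{t:X\pm B\succeq0,\ X_{aa}\le t,\ N\odot B\ge J\}.$$

Since $B=\frac12(X+B)-\frac12(X-B)$, we have $\|B\|_*\le\operatorname{tr}X\le kt$. This proves part 1.

The program is strictly feasible. Give its constraints multipliers $Z_\pm\succeq0$, $\pi\ge0$ and $H\ge0$. The dual maximizes $\sum_{a,b}H_{ab}$ subject to

$$\sum_a\pi_a=1,\qquad Z_++Z_-=\operatorname{Diag}(\pi),\qquad Z_--Z_+=N\odot H.$$

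Taking $P=N\odot H$ at the optimum proves part 2. ∎

For the sector rule, $N=2I-J$. The primal point $B=N$, $X=(N^2)^{1/2}$ has value $3-4/k$. So does the dual point $P=(I-2J/k)/k$ with uniform $\pi$.

### E.2 Upper Bound

Assume $\operatorname{mc}(\sigma)<\infty$, and let $\Sigma^\star\in\mathcal C^\circ(M^z)$. Since $\|\Sigma^\star-I\|_2\le1$, Lemma E.1 gives

$$\sum_{i\ne j}|\Sigma^\star_{ij}|\le\langle B,\Sigma^\star-I\rangle\le d\operatorname{mc}(\sigma). \tag{12}$$

Estimate the diagonal by ones, and soft-threshold the other entries of $S$ at $t=(1+\delta)\lambda$. Fix a pair, and put $\theta=\Sigma^\star_{ij}$ and $\xi=S_{ij}-\theta$. The absolute error is at most

$$\min\{t+|\xi|,\ |\theta|+(|\xi|-t)_+\}.$$

Let $t'=t+\sqrt{2/n}=(1+o(1))t$. If $|\theta|>t'$, then $\mathbb E\xi^2\le2/n$ bounds the mean squared error by $t'^2\le t'|\theta|$.

Now suppose $|\theta|\le t'$. A centered product of the two coordinates has log moment generating function $(1+\theta^2)r^2/2+O(|r|^3)$, uniformly for small $r$. Using $y_+^2\le2e^{nty}/(nt)^2$, we obtain for large $d$

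$$\mathbb E(|\xi|-t)_+^2\le\frac4{(nt)^2}e^{-(1-o(1))nt^2/2}\le\frac4ne^{-\ell/2}=\frac4{d\sqrt n}.$$

In both cases, the mean squared error is at most $(1+\delta)t'|\theta|+O_\delta(1/(d\sqrt n))$. Sum over pairs and use (12). Since $d/\sqrt n=o(d\lambda)$, the risk is at most $((1+\delta)^2\operatorname{mc}(\sigma)+o(1))d\lambda$, uniformly in $z$.

### E.3 Lower Bound

Fix a finite matrix $N$ generated by $\sigma$, and take $\pi,P$ from Lemma E.1. Discard the indices with $\pi_a=0$, whose rows in $P$ vanish. Constants below may depend on $N$ and $\delta$.

**The center.** Give feature $a$ to $(\pi_a+o(1))d$ variables, and let $M$ be the resulting prior. Let the columns of $O$ be the normalized indicators of these groups. Put

$$\tilde P=\operatorname{Diag}(\pi)^{-1/2}P\operatorname{Diag}(\pi)^{-1/2},\qquad A=O\tilde PO^\top,\qquad\Sigma_0=I+(1-3\delta)A_{\rm off}.$$

Then $A\in\mathcal K(M)$ and $\|A\|_2\le1$. Its nonzero entries have order $1/d$, and $\sum_{i\ne j}|A_{ij}|=(\operatorname{mc}(N)+o(1))d$. For large $d$, the spectrum of $\Sigma_0$ lies in $[2\delta,2-2\delta]$.

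For $c=1-3\delta$, we have $(I+cA)^{-1}=I+O((I+c\tilde P)^{-1}-I)O^\top$. Removing the diagonal of $A$ is a perturbation of norm $O(1/d)$. Hence every entry of $\Sigma_0^{-1}-I$ is $O(1/d)$.

**The random covariance matrix.** Let $a=(1-\delta)\lambda$ and $p_{ij}=|(\Sigma_0)_{ij}|/a$ for $i\ne j$. Each nonzero $p_{ij}$ has order $1/(d\lambda)$, so

$$\log(1/p_{ij})=(1+o(1))\ell/2. \tag{13}$$

Let $\Sigma_\eta$ be symmetric, with unit diagonal and off-diagonal entries $M_{ij}a\eta_{ij}$, where the $\eta_{ij}\sim\operatorname{Bernoulli}(p_{ij})$ are independent for $i<j$. Its mean is $\Sigma_0$, and the variances in each row sum to $O(\lambda)$. The matrix Bernstein inequality (Tropp, 2012) gives

$$\mathbb P(\|\Sigma_\eta-\Sigma_0\|_2>x)\le2d\exp\Big(-\frac{x^2}{C\lambda(1+x)}\Big).$$

Thus $\|\Sigma_\eta-\Sigma_0\|_2\to0$ in probability. The maximal risk of any estimator is at least its risk averaged over $\eta$, where values with $\Sigma_\eta\notin\mathcal C^\circ(M)$ are given zero loss.

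**One entry.** Fix a pair with $p=p_{ij}>0$, and reveal all other coordinates of $\eta$. Two candidates $\Sigma^{(0)}$ and $\Sigma^{(1)}$ remain. With probability $1-o(1)$, uniformly over pairs, both are within $o(1)$ of $\Sigma_0$ in spectral norm.

On this event, both candidates belong to $\mathcal C^\circ(M)$, and the $\{i,j\}$ block of $(\Sigma^{(0)})^{-1}$ is $I_2+o(1)$. The two nonzero eigenvalues of $(\Sigma^{(0)})^{-1}(\Sigma^{(1)}-\Sigma^{(0)})$ are therefore $\nu_\pm=\pm(1+o(1))a$.

Let $\Lambda$ be the likelihood ratio of $\Sigma^{(1)}$ to $\Sigma^{(0)}$. Under $\Sigma^{(1)}$,

$$\log\Lambda\overset{\rm law}=\frac12\sum_{k=1}^n\sum_\pm\big(\nu_\pm g_{k,\pm}^2-\log(1+\nu_\pm)\big),$$

with independent standard normal $g_{k,\pm}$. The mean is $((1-\delta)^2+o(1))\ell/2$ and the variance is $O(\ell)$. By (13) and Chebyshev's inequality, $p\Lambda\to0$ in probability, uniformly. The Bayes risk for this entry is then

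$$a^2p\ \mathbb E_{\Sigma^{(1)}}\frac{1-p}{1-p+p\Lambda}=(1-o(1))a^2p.$$

Summing over pairs gives

$$R_{n,d}^\circ(\sigma)\ge\big((1-\delta)(1-3\delta)\operatorname{mc}(N)-o(1)\big)d\lambda.$$

Let $\delta\to0$ in both bounds, and take the supremum over $N$. ∎

## F PROOFS OF THE COROLLARIES

### F.1 Proof of Corollary 6

The family contains the Gaussian model, which gives the lower bound. The proof of Theorem 2 uses the data only through Assumption 1, so it suffices to construct a pilot.

Fix $i,j\notin T$, and put $u=U_{ij}$ and $k=\lceil u^2\rceil+4\le6\max(1,u^2)$. If $k>n$, set $\tilde S_{ij}=0$. The error $\xi$ then satisfies $|\xi|\le2\le2\sqrt{k/n}$.

Otherwise, take the median of $k$ block averages of the products of coordinates $i$ and $j$, with blocks of size $\lfloor n/k\rfloor$. Each average has variance at most $2Kk/n$. Chebyshev's inequality and a union bound over sets of at least $k/2$ blocks give

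$$\mathbb P(|\xi|>t)\le(t_0/t)^k,\qquad t_0^2=8Kk/n.$$

Integration yields $\mathbb E(|\xi|-et_0)_+^2\lesssim_Ke^{-k}/n$.

In both cases $\mathbb E\xi^2\lesssim_Kk/n$, which verifies Assumption 1 for $u<1$. For $u\ge1$, choose $\kappa=\kappa(K)$ large enough that $\kappa u/\sqrt n\ge\max(et_0,2\sqrt{k/n})$, and use $k\ge u^2$. ∎

### F.2 Proof of Corollary 7

Lemma C.2 and Section C.3 give the lower bound. For the upper bound, let $\Sigma^\star=(\Theta^\star)^{-1}$ and $\Delta=(\hat\Theta-\Theta^\star)/4$. The function $-\log\det$ is $\frac14$-strongly convex on $\mathcal P(M)$. First-order optimality therefore gives

$$\|\Delta\|_F^2\le\langle-E,\Delta\rangle\le\langle-E-B,\Delta\rangle+\|B\|_*.$$

Double this inequality, subtract $\|\Delta\|_F^2$, and apply Lemma B.2 with $A=\Theta^\star/4$. We obtain $\mathbb E\|\hat\Theta-\Theta^\star\|_F^2\lesssim F(U,T)\lesssim V_n(M)$. ∎
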